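\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Almost perfect poverty indices]{Almost perfect poverty indices: subgroup consistency in probability, additivity and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A poverty index is subgroup consistent if it cannot fall in a country while rising in each region. We require only that such reversals be improbable when two random surveys are compared. We prove that, if reversals and ties are rare and the sample is large, then the national index and the two regional indices order the surveys, with high probability, as the sums $\sum_j d(Y_j)$ do for a single function $d$. The converse also holds. The indices are arbitrary symmetric measurable functions: no formula, continuity, monotonicity or moment is assumed. The result is uniform over all indices and over all pairs of regional distributions with a given bound on their density ratio. When no single household is decisive, subgroup consistency in probability is equivalent to an asymptotically linear Gaussian representation, up to an increasing transformation.
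\end{abstract}

\maketitle

\section{Introduction}

Poverty figures are published for a country and for its regions, and their users expect them to agree: if poverty rises in every region, it should rise in the country. This is the axiom of subgroup consistency. Foster and Shorrocks \cite{fs} showed that, among continuous indices satisfying the basic axioms, it holds only for increasing transforms of additive indices, such as those of Foster, Greer and Thorbecke \cite{fgt}. It thus excludes the rank-weighted indices of Sen \cite{sen}, Kakwani \cite{kakwani} and Shorrocks \cite{shorrocks}. Its failure is a form of Simpson's paradox, of which examples are given in \cite{cs,hs}.

The sampling theory has developed along another line. Lo \cite{lo} gathered the weighted and the non-weighted indices in one formula, the General Poverty Index (GPI), and proved its asymptotic normality. He proposed to find conditions under which the axioms and the limit theorem hold together, so as to obtain ``almost perfect'' poverty measures. Asymptotic representations of the GPI and related indices were later given in \cite{ls,lkd}. Haidara and Lo \cite{hl} observed that the weighted indices are nearly decomposable in a homogeneous population. These works start from a formula and from regularity conditions on it.

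Our aim is to go in the opposite direction, starting from no formula at all. We take as almost perfect an index which violates subgroup consistency with small probability, and we determine all such indices. It turns out that, in large samples, this axiom and the asymptotic representation by a sum are the same property.

Let us fix the notation. A household record, for instance an income or a vector of deprivations, is a point of a measurable space $\mathcal Y$. A survey consists of $n_1$ records with law $G_1$ from a first region and $n_2$ records with law $G_2$ from a second one, all independent. We write $n=n_1+n_2$ and list the records as $Y_1,\dots,Y_n$. The regional indices $T_1,T_2$ are real measurable symmetric functions of the respective regional records. The national index $T_0$ is a real measurable symmetric function of all $n$ records. Usually the three are one index computed on three samples, but we do not need this. We call these data a \emph{design}. Primes refer to an independent repetition of the survey. The probability of reversals and ties is measured by
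\begin{equation}\label{sigma}
\sigma=\PP(T_1<T_1',\ T_2<T_2',\ T_0\ge T_0')+\sum_{i=0}^2\PP(T_i=T_i').
\end{equation}
For a measurable $d:\mathcal Y\to\RR$, let $S_1,S_2$ be the sums of $d(Y_j)$ over the two regions, and $S_0=S_1+S_2$. The disagreement between the indices and these sums is the Kendall distance
\[
K(d)=\sum_{i=0}^2\PP\big((T_i-T_i')(S_i-S_i')\le0\big).
\]
If no disagreement occurs, then no reversal or tie occurs. Hence
\begin{equation}\label{easy}
\sigma\le2K(d)\quad\text{for every }d.
\end{equation}
Our main theorem is the converse of \eqref{easy}.

The classical theorems on additive representation \cite{debreu,gorman,fs} need the axiom at every point, and topological assumptions; on finite sets separability does not imply additivity \cite{kps}. Chambers and Echenique \cite{ce} have approximate versions for expected utility. There every violation must be small, and the bounds grow with the number of outcomes. Here violations may be of any size provided they are rare, as in the quantitative Arrow theorems of Kalai \cite{kalai} and Mossel \cite{mossel}. On the statistical side, Hartigan \cite{hartigan} characterized the joint normality of a statistic and its subsample values by numerical conditions, whereas \eqref{sigma} involves order only. Our proof borrows three ideas: the separation argument of \cite{kps,scott}, Peres' proof of the noise stability of weighted majority \cite{peres}, and the Gaussian and Poisson description of symmetric statistics \cite{dm}.

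Section 2 examines $\sigma$ for the usual indices. The results are stated in Section 3, proved in Section 4 and applied in Section 5.

\section{Which indices are subgroup consistent in probability}

In this section the records are incomes and $Z$ is the poverty line.

\subsection{The non-weighted indices}
The indices
\[
FGT_n(\alpha)=\frac1n\sum_{Y_j<Z}\Big(\frac{Z-Y_j}{Z}\Big)^{\alpha},
\]
those of Watts and Chakravarty, and their increasing transforms never show a reversal. For them $\sigma$ is due to ties alone.

\subsection{The weighted indices}
Suppose that $G_1=G_2$ is a fixed law, and that an index $P_n$ satisfies
\begin{equation}\label{rep}
\sqrt n(P_n-D)=n^{-1/2}\sum_{j=1}^n\psi(Y_j)+o_P(1),\qquad \E\psi=0,\quad 0<\E\psi^2<\infty .
\end{equation}
The representation of the GPI in \cite{ls} takes this form when its residual process is replaced by its H\'ajek projection. Then $K(\psi)\to0$ as $n_1,n_2\to\infty$, and $\sigma\to0$ by \eqref{easy}. So the condition $\sigma\to0$ is strictly weaker than the exact axiom.

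\subsection{An index which is not consistent in probability}
Let $G_1=G_2$ have a positive density on $(0,Z)$, let $n_1=n_2$, and consider $\max\{FGT_n(1),c\,FGT_n(2)\}$, where $c$ makes the two population values equal. This index satisfies the focus, monotonicity and weak transfer axioms. In each region the normalized fluctuations of its two components are asymptotically a nondegenerate normal vector. A reversal occurs when these vectors are both near $(0,0)$ in the first survey, and near $(1,-3)$ and $(-3,1)$ in the second. Hence $\liminf\sigma>0$.

\section{Additive form and asymptotic normality}

We fix $\theta\in(0,1/2]$ and assume that the two regions are comparable:
\begin{equation}\tag{H}
n_1,n_2\ge\theta n,\qquad \theta G_1\le G_2\le\theta^{-1}G_1\ \text{ as measures}.
\end{equation}
The case $G_1=G_2$ is included. Let $F_i$ be the distribution function of $T_i$. We put $R_i=F_i(T_i)$, which is the index on its percentile scale.

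\begin{theorem}\label{t1}
For every $\eta>0$ there are $\varepsilon>0$ and $n_0$, depending only on $\theta$ and $\eta$, with the following property. For every design satisfying {\rm(H)} with $n\ge n_0$ and $\sigma\le\varepsilon$, there are a bounded measurable function $d$ and nondecreasing functions $\delta_0,\delta_1,\delta_2$ such that
\[
K(d)\le\eta\qquad\text{and}\qquad \E|R_i-\delta_i(S_i)|\le\eta,\quad i=0,1,2.
\]
Consequently, along any sequence of such designs with $n\to\infty$, we have $\sigma\to0$ if and only if $\inf_dK(d)\to0$.
\end{theorem}

Thus an almost perfect index agrees, with high probability, with one of the non-weighted form $\delta(\sum_jd(Y_j))$. The sum need not be asymptotically normal (see Section 5.2). For that, we need a condition saying that no single household decides the percentile of the country:
\begin{equation}\tag{N}
\max_{j\le n}|\ell_j|\to0\ \text{ in probability},\qquad\text{where }\ \ell_j=\E(R_0\mid Y_j)-\E R_0 .
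\end{equation}
A bar will denote centering at the mean, and $\Phi$ the standard normal distribution function.

\begin{theorem}\label{t2}
For a sequence of designs satisfying {\rm(H)} with $n\to\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sigma\to0$ and {\rm(N)} holds.
\item[(b)] There are functions $d_n$ with $\sup|d_n|\to0$ and $\Var S_0=1$ such that
\[
R_i=\Phi\big(\bar S_i/\sqrt{\Var S_i}\big)+o_P(1),\qquad i=0,1,2.
\]
\end{itemize}
In that case $R_0=\Phi\big(2\sqrt\pi\sum_j\ell_j\big)+o_P(1)$.
\end{theorem}

Any statistic with a continuous law becomes normal after a transformation. The content of (b) is that the transformed index is a \emph{sum} of uniformly small independent terms, with the same $d_n$ in the three samples.

The function $d_n$ in (b) may depend on the distributions. It does not if the axiom is required between different regions. This is the counterpart in probability of the theorem of Foster and Shorrocks.

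\begin{corollary}\label{c1}
Let $P_m$, $m\ge1$, be symmetric measurable functions of $m$ records. Let $\mathcal G$ be the class of laws whose density with respect to a given law $G$ is bounded and bounded away from zero. Suppose that {\rm(a)} holds, for every $G'\in\mathcal G$, for the designs
\[
G_1=G,\quad G_2=G',\quad n_1=n_2=m,\quad T_1=T_2=P_m,\quad T_0=P_{2m}.
\]
Then there is one sequence $d_m$ such that, under every law in $\mathcal G$, the percentile of $P_m$ equals $\Phi$ of the standardized sum $\sum_jd_m(Y_j)$, up to $o_P(1)$.
\end{corollary}

The transformation can be removed if the index responds regularly to a single perturbation of the distribution.

\begin{corollary}\label{c2}
Let $G_1=G_2=G$ be fixed and let {\rm(a)} hold. Let $g$ be bounded with $\int g\,dG=0$, and let $a_n>0$ and $D_n$ be constants. Suppose that for each $h\in\RR$, under sampling from $(1+hg/\sqrt n)G$, the variable $a_n(T_0-D_n)-h$ converges in law to a limit that does not depend on $h$. Then this limit is normal, and under $G$ we have $a_n(T_0-D_n)=c_0+c_1\bar S_0+o_P(1)$ with constants $c_0$ and $c_1>0$.
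\end{corollary}

\section{Proofs of the results}

The proofs rest on a representation lemma for functions of a Gaussian sequence and a Poisson process. We prove it first. We then show that every sequence of designs with $\sigma\to0$ has a limit to which it applies.

\subsection{The representation lemma}
Let $\gamma=(\gamma_a)$ be a sequence, possibly finite or empty, of independent standard normal variables. Let $\nu$ be an independent Poisson process with intensity $\Lambda$ on a standard Borel space $E=\bigcup_kE_k$, where the $E_k$ increase and $\Lambda(E_k)<\infty$. Let $\mathsf P$ be the law of $\omega=(\gamma,\nu)$. Such pairs are added componentwise, and $[x]$ denotes the pair with $\gamma=0$ and a single point at $x$. The \emph{level $k$ part} of $\omega$ consists of the first $k$ coordinates of $\gamma$ (all of them, if there are fewer) and the points in $E_k$. It is independent of the \emph{remainder}.

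A \emph{perturbation} is a random pair $s=(h,\xi)$ such that, for some $k$, the sequence $h$ vanishes beyond its $k$th coordinate and the law of $\xi$ is absolutely continuous with respect to that of $\nu|_{E_k}$. Poisson laws with equivalent finite intensities are equivalent, and so are translates of a nondegenerate normal law. Hence a sum of independent perturbations is a perturbation. Likewise, if $s$ is independent of $\omega$, the law of $s+\omega$ is absolutely continuous with respect to $\mathsf P$.

\begin{lemma}\label{l1}
Let $\rho(\omega)$ be uniformly distributed on $[0,1]$ and satisfy:
\begin{itemize}
\item[(C)] for any independent perturbations $s,s'$, almost surely the function $\omega\mapsto\rho(s+\omega)-\rho(s'+\omega)$ is either $\ge0$ a.e.\ or $\le0$ a.e.
\end{itemize}
Then for every $\varepsilon>0$ there are $k$, real numbers $c_a$, a bounded measurable $\varphi$ vanishing off $E_k$, and a continuous nondecreasing $\delta:\RR\to[0,1]$ such that
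\[
\E|\rho-\delta(\lambda)|\le\varepsilon,\qquad\text{where }\ \lambda(\omega)=\sum_{a\le k}c_a\gamma_a+\int\varphi\,d\nu .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: perturbations preserve the order.} Let $\omega,\omega'$, of law $\mathsf P$, and a perturbation $\tilde s$ be independent. We claim that
\begin{equation}\label{ti}
\PP\big(\rho(\omega)<\rho(\omega'),\ \rho(\omega+\tilde s)>\rho(\omega'+\tilde s)\big)=0 .
\end{equation}
Let $s,s'$ be the level $k$ parts of $\omega,\omega'$. Take independently a copy $r$ of the remainder and a standard normal vector $g$ in the first $k$ coordinates. The laws of $g+r$ and $g+r+\tilde s$ are absolutely continuous with respect to $\mathsf P$. By (C), almost surely $\rho(s+w)-\rho(s'+w)$ does not take opposite strict signs at these two values of $w$. We may delete $g$, since $(s+g,s'+g,r,\tilde s)$ and $(s,s',r,\tilde s)$ have equivalent laws. So \eqref{ti} holds with $s+r,s'+r$ in place of $\omega,\omega'$. As $k\to\infty$, the four values of $\rho$ converge in probability to those in \eqref{ti}, by martingale convergence. This proves the claim.

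\emph{Step 2: monotonicity.} Let $e_a$ be a unit coordinate vector. By (C), each of the functions $\rho(\omega+2^{-i}e_a)-\rho(\omega)$ has a constant sign. Changing $\gamma_a$ into $-\gamma_a$ if necessary, we may suppose that it is nonnegative for infinitely many $i$. By addition, and by the $L^1$ continuity of translations, $\rho(\omega+te_a)\ge\rho(\omega)$ a.e.\ for every $t>0$.

Next put $m(x)=\E\rho([x]+\omega)$. Apply (C) to $[x]$ and $[x']$, with $x,x'$ drawn from the normalized restriction of $\Lambda$ to some $E_k$. It shows that, for almost every $(x,x')$ with $m(x)\le m(x')$, we have $\rho([x]+\omega)\le\rho([x']+\omega)$ a.e.

\emph{Step 3: discretization.} Write $\omega=s+r$ with $s$ the level $k$ part, and put $\rho_k(s)=\E(\rho\mid s)$. Fix $k$ with $\E|\rho-\rho_k|\le\varepsilon$, and a large integer $q$. Up to a null set, partition $E_k$ into cells $E^1,\dots,E^L$ of positive measure, which are preimages under $m$ of successive intervals. We can arrange that each cell either has measure at most $\Lambda(E_k)/q$, or is \emph{flat}, meaning that $m$ is constant on it.

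The \emph{type} $\tau(s)=(z,j)$ of $s$ consists of the integer vector $z=(\lfloor q\gamma_a\rfloor)_{a\le k}$ and the vector $j$ of the numbers of points in the cells. The \emph{corners} of a type $(z,j)$ are the types $(z+z',j)$ with $z'\in\{0,1\}^k$. For a type $\tau=(z,j)$, let $s_\tau$ be the perturbation whose Gaussian part is uniform on $(z+[0,1)^k)/q$, and which has, independently, $j_l$ independent points drawn from the normalized measure $\Lambda|_{E^l}$ for each $l$. Its law is equivalent to that of $s$ given $\tau(s)=\tau$. For fixed $r$, let $\rho^-(\tau,r)$ and $\rho^+(\tau,r)$ be the least essential infimum and the greatest essential supremum of $\rho(s_\upsilon+r)$, over the corners $\upsilon$ of $\tau$. We claim that
\begin{equation}\label{osc}
\E\big(\rho^+(\tau(s),r)-\rho^-(\tau(s),r)\big)\le\big(3k+2\Lambda(E_k)\big)/q .
\end{equation}

Condition on $r$ and on the number $J$ of points in $E_k$, listed in random order. Then $s$ has $k+J$ independent coordinates, each with a cell index. Let $\bar\rho$ be the average of $\rho$ over a product of cells, under the laws used for $s_\tau$. Set $\bar\rho=0$ if some point index is $0$, and otherwise $\bar\rho=1$ if some point index is $L+1$. By Step 2, $\bar\rho$ is nondecreasing in each index.

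Apply Step 2 to one coordinate at a time. It shows that $\rho^+$ is at most the value of $\bar\rho$ obtained by adding $2$ to each Gaussian index and $1$ to each non-flat point index. Similarly, $\rho^-$ is at least the value obtained by subtracting $1$ from each of these indices. Pass from one value to the other by changing one coordinate at a time, and average over that coordinate. The cells concerned have probability at most $1/q$, and the resulting sums telescope. So each Gaussian coordinate contributes at most $3/q$, and each point at most $2/q$. This proves \eqref{osc}.

Choose $q$ so that the bound \eqref{osc} is at most $\varepsilon$, and a finite set $\mathcal T$ of types with $\PP(\tau(s)\in\mathcal T)\ge1-\varepsilon$. For $\tau\in\mathcal T$, round $\rho^-(\tau,r)$ down and $\rho^+(\tau,r)$ up to multiples of $\varepsilon$. The rounded values divide the remainders $r$ into finitely many classes. One class $\Omega_0$ of positive probability satisfies
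\begin{equation}\label{class}
\E\big(|\rho-\rho_k|+\rho^+-\rho^-\bigm| r\in\Omega_0\big)\le2\varepsilon .
\end{equation}
Let $a(\tau)\le b(\tau)$ be the rounded values on $\Omega_0$.

\emph{Step 4: separation.} Call $(\upsilon,\upsilon')$ an \emph{increasing pair} if $\upsilon$ and $\upsilon'$ are corners of types $\tau,\tau'\in\mathcal T$ with $b(\tau)<a(\tau')$. We claim that some linear form is positive on $\upsilon'-\upsilon$ for all increasing pairs. Otherwise zero lies in the convex hull of these finitely many integer vectors. There are then increasing pairs $(\upsilon_i,\upsilon_i')$, $1\le i\le M$, possibly repeated, with $\sum\upsilon_i=\sum\upsilon_i'$.

Take independent variables $s_i,s_i'$ distributed as $s_{\upsilon_i},s_{\upsilon_i'}$, and independent remainders $r_0,\dots,r_M$ conditioned on $\Omega_0$. Put
\[
w_i=s_1'+\dots+s_i'+s_{i+1}+\dots+s_M+r_i,\qquad 0\le i\le M .
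\]
The variables $s_i+r_{i-1}$ and $s_i'+r_i$ are independent, their laws are absolutely continuous with respect to $\mathsf P$, and $\rho(s_i+r_{i-1})<\rho(s_i'+r_i)$ almost surely. Adding the other terms and using \eqref{ti}, we get $\rho(w_{i-1})\le\rho(w_i)$. Hence $\rho(w_0)\le\rho(w_M)$ almost surely.

But $w_0$ and $w_M$ are independent, and they have the same law because $\sum\upsilon_i=\sum\upsilon_i'$. So $\rho(w_0)$ is almost surely constant. As the law of $w_0$ is absolutely continuous with respect to $\mathsf P$, the law of $\rho$ has an atom. This contradiction proves the claim.

Let $\lambda(s)$ be the value of this linear form at $((q\gamma_a)_{a\le k},j)$. It has the required shape. The point $((q\gamma_a)_{a\le k},j)$ is a convex combination of the corners of $\tau(s)$. Therefore, for types in $\mathcal T$, the inequality $b(\tau(s))<a(\tau(s'))$ implies $\lambda(s)<\lambda(s')$. Define
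\[
\delta(x)=\sup\{a(\tau(s')):\tau(s')\in\mathcal T,\ \lambda(s')\le x\},\qquad\sup\emptyset=0 .
\]
Then $a(\tau(s))\le\delta(\lambda(s))\le b(\tau(s))$ whenever $\tau(s)\in\mathcal T$. The same bounds hold almost surely for $\rho(s+r)$ when $r\in\Omega_0$. Since $s$ and $r$ are independent, \eqref{class} gives $\E|\rho_k-\delta(\lambda)|\le5\varepsilon$, and so $\E|\rho-\delta(\lambda)|\le6\varepsilon$. We can make $\delta$ continuous at the cost of another $\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{The limit of a sequence of designs}
In this subsection we have a sequence of designs satisfying (H), with $n\to\infty$ and $\sigma\to0$. The space $\mathcal Y$ may vary along it. We pass to subsequences without further notice. We regard $R_i=F_i(T_i)$ as a symmetric function of the records. We put $t=n_1/n$ and $G=tG_1+(1-t)G_2$.

\begin{lemma}\label{l2}
There is an a.e.\ continuous function $f:\RR^2\to[0,1]$, nondecreasing in each variable, with $R_0-f(R_1,R_2)\to0$ in probability. The pair $(R_1,R_2)$ converges in law to a pair $(U,V)$ of independent uniform variables, and $f(U,V)$ is uniform. Moreover,
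\begin{equation}\label{strict}
f(u,v)<f(u',v')\quad\text{if }0\le u<u'\le1,\ \ 0\le v<v'\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The atoms of $T_i$ have mass at most $\sqrt\sigma$. So $(R_1,R_2,R_0)$ converges in law to some $(U,V,R)$ with uniform margins and with $U,V$ independent. Since $\sigma\to0$, the support of this law contains no two points with $u<u'$, $v<v'$ and $r>r'$. Let $f(u,v)$ be the supremum of $r'$ over the support points $(u',v',r')$ with $u'<u$ and $v'<v$, or $0$ if there are none. Each support point satisfies $f(u,v)\le r\le f(u+\kappa,v+\kappa)$ for all $\kappa>0$. A monotone function has countably many discontinuities on each line parallel to the diagonal, so $f$ is a.e.\ continuous. Hence $R=f(U,V)$, and the continuous mapping theorem gives the convergence. If \eqref{strict} failed, $f$ would be constant on a rectangle and $R$ would have an atom.
\end{proof}

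The next lemma lets us exchange records between the regions. For contiguity we refer to \cite[Chapter 6]{vdv}.

\begin{lemma}\label{l3}
Let $0\le b\le\theta^2n/4$. Up to order, and outside an event of vanishing probability, the sample of region $i$ can be written $(A_i,C_i)$. Here $A_1,A_2,C_1,C_2$ are independent and $A_1,A_2$ have law $G^{\otimes b}$. As unordered samples, $(C_1,C_2)$ and a sample from $G^{\otimes(n-2b)}$ are mutually contiguous. In particular, so are the survey and a sample from $G^{\otimes n}$.
\end{lemma}

\begin{proof}
By (H), $G_i\ge\theta G$. So $G_i=\frac\theta2G+(1-\frac\theta2)H_i$, where $H_i\ge\frac\theta2G$ and $tH_1+(1-t)H_2=G$. The number of records of region $i$ drawn from the component $G$ is binomial with mean at least $\theta^2n/2$. With probability tending to one it is at least $b$, and we take $b$ of these records as $A_i$. On the exceptional event we change records so as to have $b$ of them.

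Let $N_i$ be the number of records drawn from $H_i$, and $N=N_1+N_2$. Then $N\ge n/2$ with probability tending to one, and $N_1-tN=O_P(\sqrt n)$. All other records have law $G$. It therefore suffices to compare these $N$ records with a sample from $G^{\otimes N}$, for deterministic $N_i$ with $N\ge n/2$ and $N_1-tN=O(\sqrt n)$.

Draw $N$ records from $G$, and mark a record $y$ independently with probability $t(dH_1/dG)(y)\in[\theta^2/2,1-\theta^2/2]$. Let $M$ be the number of marks. Given $M=N_1$, the unordered sample consists of $N_1$ records from $H_1$ and $N_2$ from $H_2$. The likelihood ratio is thus $\PP(M=N_1\mid\text{records})/\PP(M=N_1)$. Given the records, $M$ has mean $\mu=tN+O_P(\sqrt n)$ and variance $v^2$ of exact order $n$. The local limit theorem \cite[Chapter VII]{petrov} states that, uniformly in $k$,
\[
v\,\PP(M=k\mid\text{records})-\Phi'((k-\mu)/v)\to0 .
\]
It applies also to the denominator. The ratio is therefore bounded above, and bounded away from zero in probability, which gives mutual contiguity. The last assertion is the case $b=0$.
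\end{proof}

\begin{lemma}\label{l4}
Let $1\le b\le\theta^2n/4$. Let $A,B,W$ be independent with laws $G^{\otimes b}$, $G^{\otimes b}$ and $G^{\otimes(n-b)}$. Put $e(A)=\E(R_0(A,W)\mid A)$ and $\Delta=R_0(A,W)-R_0(B,W)$. Then
\[
\E|\Delta|-\E|e(A)-e(B)|\to0 .
\]
\end{lemma}

\begin{proof}
Let $\tilde\Delta$ be defined with the same $A,B$ and an independent copy $\tilde W$ of $W$. We first show that
\begin{equation}\label{ferrers}
\PP(\Delta>\eta,\ \tilde\Delta<-\eta)\to0\quad\text{for every }\eta>0 .
\end{equation}
By Lemma \ref{l3} we may prove this with $W=(C_1,A_2,C_2)$ and $\tilde W=(\tilde C_1,\tilde A_2,\tilde C_2)$. Fix $\kappa>0$. We have $\E(f(U+\kappa,V)-f(U,V))\le\kappa$, and similarly in the second variable.

Regard $(A,C_1)$ or $(B,C_1)$ as region 1, and $(A_2,C_2)$ as region 2. By Lemma \ref{l2} and Markov's inequality, outside an event of probability $2\kappa/\eta+o(1)$, the inequality $\Delta>\eta$ implies
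\[
R_1(A,C_1)>R_1(B,C_1)+\kappa .
\]
For $\tilde W$, regard $(\tilde A_2,\tilde C_1)$ as region 1, and put $A$ or $B$ in region 2. With a similar exception, $\tilde\Delta<-\eta$ implies
\[
R_2(B,\tilde C_2)>R_2(A,\tilde C_2)+\kappa .
\]
Now the surveys $(A,C_1;B,\tilde C_2)$ and $(B,C_1;A,\tilde C_2)$ have the same value of $R_0$. Put $u=R_1(B,C_1)$ and $v=R_2(A,\tilde C_2)$. By Lemma \ref{l2}, the two displayed inequalities imply that $u,v\le1-\kappa$ and $f(u+\kappa,v+\kappa)-f(u,v)\le o_P(1)$. Since $(u,v)$ converges in law to $(U,V)$, this has vanishing probability by \eqref{strict}. Letting $\kappa\to0$ proves \eqref{ferrers}.

We return to $W$ of law $G^{\otimes(n-b)}$. Let $m_\pm$ be the conditional means of the positive and negative parts of $\Delta$ given $(A,B)$. By \eqref{ferrers}, $\E(m_+m_-)=\E(\Delta^+\tilde\Delta^-)\to0$. The quantity in the lemma equals $2\E\min(m_+,m_-)\le2(\E m_+m_-)^{1/2}$.
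\end{proof}

\begin{lemma}\label{l5}
For each design there is a map $p=(p_a)_{a\ge1}:\mathcal Y\to\RR^{\mathbb N}$, whose coordinates are centered and orthogonal in $L^2(G)$ with $n\int p_a^2\,dG\in\{0,1\}$, and which has the following property. For every $\varepsilon>0$ there are polynomials $\mathcal Q_n$, of bounded degree and with bounded coefficients, in a fixed finite family of power sums $\sum_jp(Y_j)^\alpha$, $|\alpha|\ge1$, such that
\[
\limsup\PP(|R_0-\mathcal Q_n|>\varepsilon)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l3} it suffices to approximate $R_0$ in $L^2(G^{\otimes n})$. Write its Hoeffding decomposition \cite[Chapter 11]{vdv} as $\sum_{I\subset\{1,\dots,n\}}\kappa_{|I|}(Y_I)$. The kernels $\kappa_r$, $r\ge1$, are symmetric and centered in each variable. Put $w_r=\binom nr\|\kappa_r\|^2$, so that $\sum_{r\ge1}w_r\le1/4$.

\emph{The degree can be bounded.} Apply Lemma \ref{l4} with $b=\lceil n/D\rceil$, where $D>4/\theta^2$. Since $\Var e(A)\le b/(4n)$, we get
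\[
\E\Delta^2\le\E|\Delta|\le(2D)^{-1/2}+o(1).
\]
On the other hand, $\E\Delta^2$ is twice the sum of $\|\kappa_{|I|}\|^2$ over the sets $I$ that meet the first $b$ places. Among the sets of a given size $r>D$, these form a proportion at least $1-e^{-1}$. Hence
\begin{equation}\label{degree}
\limsup\sum_{r>D}w_r\le D^{-1/2}.
\end{equation}

\emph{The kernels are nearly finite-dimensional.} Now take $b=\lfloor\theta^2n/4\rfloor$. For $m\ge1$, divide $[0,1]$ into $m$ equal intervals, and let $\mathcal I_{m,l}$ be the event that $e(A)$ lies in the $l$th one. Let $\hat R_m$ be the conditional mean of $R_0(A,W)$ given $W$ and these events. The nonnegative variable $\E(|\Delta|\mid A,B)-|e(A)-e(B)|$ tends to zero in mean, by Lemma \ref{l4}. Use this on the events $\mathcal I_{m,l}$ of probability at least $m^{-2}$, with $B$ conditioned to lie in the same event as $A$. The other events have total probability at most $1/m$. We get
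\[
\limsup\E(R_0-\hat R_m)^2\le\limsup\E|R_0-\hat R_m|\le2/m .
\]

Put $h_{m,l}(y)=\PP(\mathcal I_{m,l}\mid Y_1=y)-\PP(\mathcal I_{m,l})$. List these functions in a fixed order. Let the $p_a$ be obtained from them by the Gram--Schmidt process, with the stated normalization and with $p_a=0$ when no new direction appears. Let $\Pi$ be the projection on the span of $p_1,\dots,p_k$, where $k=k(m)$ is so large that this span contains every $h_{m,l}$.

Consider a set $I$ of size $r$ with exactly one element among the first $b$ places. The Hoeffding component of $\hat R_m$ on $I$ is annihilated by $1-\Pi$ acting on that variable. Therefore
\[
b\binom{n-b}{r-1}\big\|((1-\Pi)\otimes1)\kappa_r\big\|^2\le2/m+o(1).
\]
For fixed $r$, the ratio $b\binom{n-b}{r-1}/\binom nr$ has a positive limit. By symmetry,
\[
\|\kappa_r-\Pi^{\otimes r}\kappa_r\|^2\le r\|((1-\Pi)\otimes1)\kappa_r\|^2 .
\]
Take $D$ large in \eqref{degree}, and then $m$ large. We see that $R_0$ is approximated by the statistic with kernels $\Pi^{\otimes r}\kappa_r$, $r\le D$. This statistic is a linear combination of a constant and of the sums $\sum p_{a_1}(Y_{j_1})\cdots p_{a_r}(Y_{j_r})$ over distinct $j_1,\dots,j_r$, with all $a_i\le k$. The coefficients are bounded, by orthogonality. By inclusion and exclusion, each of these sums is a fixed polynomial in power sums.
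\end{proof}

We can now construct the limit. Let $E=\RR^{\mathbb N}\setminus\{0\}$ and $E_k=\{x:\max_{a\le k}|x_a|>1/k\}$. Let $\Lambda_n^i$ be the image of $n_iG_i$ under $p$. Since $\int x_a^2\,d\Lambda_n^i\le1$, the finite measures $\sum_a2^{-a}\min(x_a^2,1)\,\Lambda_n^i(dx)$ are tight. Their weak limit defines a measure $\Lambda^i$ on $E$ with $\int x_a^2\,d\Lambda^i\le1$. We have $\int\varphi\,d\Lambda_n^i\to\int\varphi\,d\Lambda^i$ for each bounded continuous $\varphi$ vanishing off some $E_k$. Put $\Lambda=\Lambda^1+\Lambda^2$. Fix a countable family $\mathcal C$ of such functions which contains a dense subset of $L^1(\Lambda|_{E_k})$ for every $k$.

For integers $r\ge1$, let $\chi_r$ be continuous, with $|\chi_r(x)|\le|x|$, equal to $x$ for $|x|\le1/r$ and to $0$ for $|x|\ge2/r$. Write $\sum^i$ for a sum over the records of region $i$, and $\overline{\sum}{}^i$ for the centered sum. Let $C^i$ be the limit, as $n\to\infty$ and then $r\to\infty$, of the covariance of the sequence $(\sum^i\chi_r(p_a))_a$.

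We use the classical limit theorem for triangular arrays \cite[Chapter 15]{kallenberg}: convergence of the L\'evy measures and of the truncated means and covariances implies convergence to the corresponding infinitely divisible law. The bound on second moments allows us to center at the means. We obtain a centered Gaussian sequence $\Gamma^i$ with covariance $C^i$, and an independent Poisson process $\nu^i$ with intensity $\Lambda^i$, such that, jointly in law,
\begin{equation}\label{limits}
\begin{aligned}
\textstyle\sum^i\varphi(p)&\to\textstyle\int\varphi\,d\nu^i&&(\varphi\in\mathcal C),\\
\textstyle\overline{\sum}{}^i\chi_r(p_a)&\to\textstyle\Gamma^i_a+\int\chi_r(x_a)\,d(\nu^i-\Lambda^i),\\
\textstyle\overline{\sum}{}^ip_a&\to\textstyle\Gamma^i_a+\int x_a\,d(\nu^i-\Lambda^i),\\
\textstyle\sum^ip^\alpha&\to\textstyle\text{constant}+\int x^\alpha\,d\nu^i&&(|\alpha|\ge2).
\end{aligned}
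\end{equation}
For the last line, note that the terms truncated at size $1/r$ have total variance $O(r^{-2})$. By (H) we have $n_1G_1\ge\theta^2n_2G_2$, and conversely. Hence
\begin{equation}\label{compare}
\theta^2\Lambda^2\le\Lambda^1\le\theta^{-2}\Lambda^2,\qquad\theta^2C^2\le C^1\le\theta^{-2}C^2 .
\end{equation}

Orthonormalize the sequence $\Gamma^1+\Gamma^2$ to get $\gamma$, and apply the same linear combinations to $\Gamma^i$ to get $\gamma^i$. Put $X_i=(\gamma^i,\nu^i)$. Then $\omega=X_1+X_2$ is as in Section 4.1. By \eqref{compare}, $\Lambda^i$ is equivalent to $\Lambda$, and $\gamma^i$ is in law the sum of independent $N(0,\theta^2/2)$ coordinates and an independent Gaussian sequence. So, for an independent perturbation $s$, the law of $s+X_i$ is absolutely continuous with respect to that of $X_i$.

\begin{lemma}\label{l6}
There is a function $\rho$ such that, jointly with \eqref{limits}, $(R_0,R_1,R_2)$ converges in law to $(\rho(\omega),U,V)$. The pairs $(U,X_1)$ and $(V,X_2)$ are independent, $\rho(X_1+X_2)=f(U,V)$, and $\rho$ satisfies the hypotheses of Lemma \ref{l1}.
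\end{lemma}

\begin{proof}
The sums of $p_a$ over the whole survey have mean zero. So, by \eqref{limits}, the national power sums converge to functions of $\omega$ alone. Apply Lemma \ref{l5} with $\varepsilon=1/j$, along a subsequence on which all the coefficients converge. The polynomials converge in law to functions of $\omega$, which form a Cauchy sequence in probability as $j\to\infty$. Let $\rho(\omega)$ be their limit. The joint convergence follows, and Lemma \ref{l2} gives $\rho(X_1+X_2)=f(U,V)$. In particular $\rho$ is uniform.

Write $U$ and $V$ as functions of $X_1$ and $X_2$, respectively, and of independent auxiliary variables. Fixing typical values of the latter, we get measurable $u,v$ with values in $(0,1)$ such that $\rho(X_1+X_2)=f(u(X_1),v(X_2))$ almost surely. By absolute continuity, this identity remains true when independent perturbations are added to $X_1$ and $X_2$.

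Suppose that (C) fails for $s,s'$, and condition on a typical value of $(s,s')$ for which both strict signs occur. Putting $s$ and $s'$ in the first argument, we find that $u(s+X_1)>u(s'+X_1)$ with positive probability. Putting them in the second, we find that $v(s'+X_2)>v(s+X_2)$ with positive probability. These two events are independent. On their intersection, \eqref{strict} gives
\[
f\big(u(s+X_1),v(s'+X_2)\big)>f\big(u(s'+X_1),v(s+X_2)\big).
\]
This is impossible, since both sides equal $\rho(s+s'+X_1+X_2)$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
If the theorem fails for some $\eta$, there is a sequence of designs as in Section 4.2 for none of which the conclusion holds. Given $\varepsilon>0$, take $\lambda$ and $\delta$ from Lemma \ref{l1}. Put
\[
\alpha=\lambda(X_1),\quad\beta=\lambda(X_2),\quad f_1(u)=\E f(u,V),\quad\delta^*(x)=\E\delta(x+\beta).
\]
Integrating out $(V,X_2)$, we have
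\begin{equation}\label{two}
\E|\rho-\delta(\alpha+\beta)|\le\varepsilon,\qquad\E|f_1(U)-\delta^*(\alpha)|\le\varepsilon .
\end{equation}

We first show that $f_1$, which does not depend on $\varepsilon$, is strictly increasing on $(0,1)$. Suppose that it is constant on an interval of length $3\kappa$, and take $\sqrt\varepsilon<\kappa$. By \eqref{two} there is an interval $[a,a+r]$, $r\ge0$, which contains $\alpha$ with probability at least $2\kappa$, and for which $\delta^*(a+r)-\delta^*(a)\le2\sqrt\varepsilon$. One of its halves has probability at least $\kappa$. We suppose that it is the lower half, the other case being symmetric.

Let $M=\lceil\theta^{-2}\rceil$. By \eqref{compare}, the sum of $M$ independent copies of $\alpha$ has the law of $\beta$ plus an independent variable. So $\beta$ lies in some interval of length $Mr$ with probability at least $\kappa^M$. Hence it lies in some closed interval $\mathcal J$ of length $r/2$ with probability at least $\kappa'=\kappa^M/(2M)$. Let $y_0$ be a median of $\beta$ given $\beta\in\mathcal J$. Since $\E(\delta(a+r+\beta)-\delta(a+\beta))\le2\sqrt\varepsilon$, there is $y\in\mathcal J$ with $y\le y_0$ and
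\[
\delta(a+r+y)-\delta(a+y)\le4\sqrt\varepsilon/\kappa' .
\]
The event $\{\alpha\in[a,a+r/2],\ \beta\in\mathcal J,\ \beta\ge y_0\}$ has probability at least $\kappa\kappa'/2$, and on it $\alpha+\beta\in[a+y,a+r+y]$. By \eqref{two}, $\rho$ then lies in an interval of length $4\sqrt\varepsilon/\kappa'+2\sqrt\varepsilon$ with probability at least $\kappa\kappa'/2-\sqrt\varepsilon$. For small $\varepsilon$ this contradicts the uniformity of $\rho$.

Thus $f_1$ has a continuous nondecreasing left inverse $\RR\to[0,1]$. By \eqref{two}, $U$ is approximated in mean by a continuous nondecreasing function of $\alpha$, with an error that tends to zero with $\varepsilon$. The same holds for $V$ and $\beta$.

We now return to the surveys. The Gaussian part of $\lambda(X_i)$ is a finite combination $\sum c_a'\Gamma_a^i$, with the same coefficients for $i=1,2$. Put
\[
d=\sum_ac_a'\chi_r(p_a)+\tilde\varphi(p),
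\]
with $r$ large and $\tilde\varphi\in\mathcal C$ close to $\varphi$ in $L^1(\Lambda)$. This function is bounded. The integrals $\int\chi_r(x_a)\,d(\nu^i-\Lambda^i)$ tend to zero in $L^2$ as $r\to\infty$. So, by \eqref{limits}, the sums $S_1,S_2$, shifted by constants, converge to variables as close in mean to $\alpha,\beta$ as we wish.

By Lemma \ref{l6}, for any $\eta'>0$ and all large $n$ we therefore have nondecreasing functions $\delta_i$ with $\E|R_i-\delta_i(S_i)|\le\eta'$, $i=0,1,2$. Suppose that $|R_i-\delta_i(S_i)|\le\sqrt{\eta'}$ in both surveys and that $|R_i-R_i'|>2\sqrt{\eta'}$. Then $T_i-T_i'$ and $S_i-S_i'$ have the same strict sign. Hence $K(d)\le18\sqrt{\eta'}+o(1)$, which is a contradiction for small $\eta'$. The last assertion of the theorem follows from the first and from \eqref{easy}. \qed

\subsection{Proof of Theorem \ref{t2}}
\emph{(a) implies (b).} It is enough to prove (b) along a subsequence of any given subsequence, so we may use Section 4.2. By independence, (N) means that $\sum_j\PP(|\ell_j|>\varepsilon)\to0$ for every $\varepsilon>0$. If $\varphi\in\mathcal C$ vanishes off $E_k$, then
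\[
\Big|\Cov\Big(R_0,\sum_j\varphi(p(Y_j))\Big)\Big|=\Big|\sum_j\E\big(\ell_j\varphi(p(Y_j))\big)\Big|\le(\varepsilon k^3+o(1))\sup|\varphi| .
\]
The sums have bounded second moments, so $\Cov(\rho,\int\varphi\,d\nu)=0$. By the Mecke formula \cite[Theorem 4.1]{lp}, this covariance equals
\[
\int\varphi(x)\big(\E\rho([x]+\omega)-\E\rho\big)\,\Lambda(dx).
\]
Thus $\E\rho([x]+\omega)=\E\rho$ for almost every $x$. Condition (C) with $s'=0$ then gives $\rho([x]+\omega)=\rho(\omega)$ a.e. Removing points one at a time, we see that no $\rho_k$ depends on $\nu$. So $\rho$ is a function of $\gamma$.

Apply Lemma \ref{l1} with $\Lambda=0$. It gives $\E|\rho-\delta(\zeta)|\le\varepsilon$, where $\zeta$ is a finite combination of the $\gamma_a$ which, for small $\varepsilon$, can be taken standard normal. The coupling of $\delta(\zeta)$ with the uniform variable $\Phi(\zeta)$ is monotone, hence optimal in mean. So $\E|\delta(\zeta)-\Phi(\zeta)|\le\varepsilon$, and $\E|\rho-\Phi(\zeta)|\le2\varepsilon$.

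Take $d=\sum_ac_a'\chi_r(p_a)$ as before. Then $\sup|d|=O(1/r)$, and $\lim_n\Var S_0$ tends to $1$ as $r\to\infty$. A diagonal choice of $\varepsilon$ and $r$, followed by normalization, gives $d_n$ with $\sup|d_n|\to0$, $\Var S_0=1$ and $R_0=\Phi(\bar S_0)+o_P(1)$.

By (H), $\Var S_i\ge\theta^2/2$. Along a subsequence, $(R_1,R_2,\bar S_1,\bar S_2)$ converges in law to some $(U,V,\alpha,\beta)$, where $\alpha,\beta$ are nondegenerate centered normal variables and $f(U,V)=\Phi(\alpha+\beta)$. Integrating out $(V,\beta)$ gives $f_1(U)=\Phi(\alpha/\sqrt{1+\Var\beta})$. So $\alpha$ is a nondecreasing function of the uniform variable $U$, which forces $U=\Phi(\alpha/\sqrt{\Var\alpha})$. The same argument applies to $V$, and (b) follows.

\emph{(b) implies (a).} The standardized sums are asymptotically normal. So $K(d_n)\to0$, and $\sigma\to0$ by \eqref{easy}. Put $\xi_j=d_n(Y_j)-\E d_n(Y_j)$. By Taylor's formula,
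\[
\E(\Phi(\bar S_0)\mid Y_j)-\E\Phi(\bar S_0)=\xi_j\,\E\Phi'(\bar S_0-\xi_j)+O(\xi_j^2+\E\xi_j^2).
\]
Here $\E\Phi'(\bar S_0-\xi_j)\to\int(\Phi')^2=1/(2\sqrt\pi)$, uniformly in $j$. Since the H\'ajek projection is a contraction in $L^2$, we get
\[
\sum_j\E\big(\ell_j-\xi_j/(2\sqrt\pi)\big)^2\to0 .
\]
This gives (N) and the last formula of the theorem. Note that it used (b) only for $i=0$. \qed

\subsection{Proof of the corollaries}
For Corollary \ref{c1}, let $d_m$ and $d_m'$ be given by Theorem \ref{t2} for the pairs $(G,G)$ and $(G,G')$. Rescale them so that $m\Var_Gd_m=m\Var_Gd_m'=1$. In region 1, their centered sums represent the same percentile, so they differ by $o_P(1)$. Their fourth moments are bounded, so $m\Var_G(d_m-d_m')\to0$. Variances under $G$ and $G'$ agree up to constant factors. Hence the two standardized sums also differ by $o_P(1)$ in region 2, where $d_m'$ represents the percentile of $P_m$ under $G'$.

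For Corollary \ref{c2}, let $q$ be the left-continuous quantile function of the limit law, and put $\delta=q\circ\Phi$. By (b) and the convergence of quantile functions, $a_n(T_0-D_n)=\delta(\bar S_0)+o_P(1)$ under $G$. By contiguity this also holds under the perturbed laws. Along a subsequence, the covariance of $S_0$ with $n^{-1/2}\sum g(Y_j)$ tends to some $r$. By Le Cam's third lemma \cite[Example 6.7]{vdv}, $\bar S_0$ tends to $N(rh,1)$ under the perturbed law. So, for a standard normal $\zeta$, the variables $\delta(\zeta+rh)$ and $\delta(\zeta)+h$ have the same law. Comparing their quantile functions gives $\delta(z+rh)=\delta(z)+h$ for all $z$ and $h$. Thus $r>0$ and $\delta$ is affine with slope $1/r$. \qed

\section{Application to particular indices}

\subsection{The Shorrocks index in unlike regions}
Let $G_1,G_2$ be fixed income distributions satisfying (H), with no mass at $0$ and with positive densities on $(0,Z)$. In terms of the empirical distribution function $\hat G$, the Shorrocks index is
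\[
P_{SH}=\frac1Z\int_0^Z\big(2\hat G(x)-\hat G(x)^2\big)\,dx .
\]
Expanding the square around $G=\E\hat G$ gives a constant, plus the sample mean of
\[
\psi_G(y)=\frac2Z\int_{\min(y,Z)}^Z(1-G(x))\,dx,
\]
plus $O_P(1/n)$. So the national index satisfies (b) for $i=0$, and (N) holds.

If $G_1=G_2$ on $[0,Z]$, the three samples have the same $\psi$, and $\sigma\to0$. Conversely, suppose that $\sigma\to0$ along a subsequence. By Theorem \ref{t2} one sequence $d_n$ serves both regions. Arguing as for Corollary \ref{c1}, we get $\psi_{G_1}=c\,\psi_{G_2}+\text{constant}$. Hence $1-G_1=c(1-G_2)$ on $(0,Z)$, and letting $x\to0$ shows that $c=1$. Ties are negligible here. So reversals of the Shorrocks index keep a probability bounded away from zero, unless the two regions have the same distribution below the poverty line.

\subsection{The poorest household}
Let incomes be uniform on $[0,1]$, and let the index be minus the least income. Then $\sigma=0$, and Theorem \ref{t1} applies. However, $R_0=(1-\min_jY_j)^n$, so one income below $1/(10n)$ puts $R_0$ above $9/10$. Thus (N) fails, and by Theorem \ref{t2} there is no representation (b). The Poisson part of Lemma \ref{l1} is therefore needed, and (N) cannot be dropped from Theorem \ref{t2}.

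\subsection{The role of the other hypotheses}
Ties must be counted in \eqref{sigma}, since a constant regional index never shows a reversal. Some overlap of $G_1$ and $G_2$ is needed. If they live on disjoint sets, a symmetric $T_0$ can recover the two regional samples, and every strictly increasing function of $(T_1,T_2)$ is then free of reversals. Finally, $n$ must be large, since for $n=2$ every symmetric strictly increasing function of the two incomes is free of reversals.

\section{Conclusion}

Among all symmetric indices, those which are subgroup consistent with high probability in large surveys are exactly those which order the surveys as a sum does. When no household is decisive, they are exactly those with an asymptotically linear Gaussian representation, common to the regions and the country, up to increasing transformations. The axiomatic and the asymptotic requirements considered in \cite{lo} thus single out the same class. Our proof is by compactness and gives no explicit values for $\varepsilon$ and $n_0$ in Theorem \ref{t1}. Finding such values remains open.

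\end{document}
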